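# A SHORT PROOF OF THE SPECIAL-STRUCTURE RLT HIERARCHY THEOREM FOR LINEAR 0-1 MIXED INTEGER PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reformulation-Linearization Technique **RLT1** of Driscoll (1995) tightens a linear mixed 0-1 problem by multiplying its constraints with products of the inequalities that define a structured set $S$. Assume, as Driscoll does, that each of the $n$ binary variables has minimum 0 and maximum 1 over $S$. His main theorem states that the resulting relaxations are nested, dominate those of Sherali and Adams, and yield the convex hull of feasible solutions at level $n$. A short, self-contained proof of all three assertions is given. It rests on the fact that an affine function commutes with weighted averages. No linear programming duality, inversion formula, recession argument or earlier convex hull theorem is used. The continuous variables may be unbounded, and the problem may be infeasible.

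## 1. Introduction

The bounds available to a branch-and-bound algorithm depend on how closely its linear relaxations approximate the convex hull of feasible solutions. Sherali and Adams (1990, 1994) showed that the gap can be closed in stages, by multiplying the constraints with products of the bound factors $x_j$ and $1-x_j$. Their scheme is called **RLT0**. In the scheme **RLT1** of Driscoll (1995), also published by Sherali, Adams and Driscoll (1998), the multipliers come from structured constraints of the problem, such as generalized or variable upper bounds.

### 1.1. Scope and contributions

We prove the main theorem of Driscoll (1995), which consists of Theorems 1 and 2 and Corollary 1 of his Section 3.1. The only hypothesis is his own: each binary variable has minimum 0 and maximum 1 over the polyhedron $S$ defined by the structured constraints. The conclusions are that

(i) each level of **RLT1** is at least as tight as the preceding one;

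(ii) each level of **RLT1** is at least as tight as the same level of **RLT0**;

(iii) level $n$ projects onto the convex hull of feasible solutions.

Two observations shorten the proof. First, there is no need to express the bound factors as combinations of the structured constraints. Perturbing one point of $S$ gives the required inequalities directly, and this removes linear programming duality. Second, the familiar operation of conditioning on a fractional variable, applied only to projected points, never produces a term of weight zero. It therefore settles the mixed, unbounded case with no additional argument.

### 1.2. Historical perspective

Driscoll (1995) obtains (i) and (ii) by combining constraints with the optimal dual multipliers of $2n$ linear programs. He deduces (iii) by citing the convex hull theorem of Sherali and Adams. A complete proof along these lines must include a proof of that theorem, and three approaches to it are standard.

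Sherali and Adams (1990, 1994) use an invertible change of variables that attaches a weight to each vertex of the unit cube. Laurent (2003) gives a concise matrix version for pure 0-1 problems. Tawarmalani (2024, Section 2) gives a short account with continuous variables in a compact set. When these variables are unbounded, a vertex of weight zero can still carry a nonzero recession direction, which needs separate treatment (see Example 1).

Lovász and Schrijver (1991) and Balas, Ceria and Cornuéjols (1993) convexify one variable at a time. This approach compares the hierarchy with an iterated convex hull operation and then uses sequential convexification, which goes back to Balas (1979). Aprile, Conforti and Di Summa (2021) give an elementary proof of the latter step in terms of vertices.

The third approach is the closest to ours. In the literature on pure 0-1 hierarchies, a lifted solution is split into two conditioned solutions of the next lower level, and the splitting is repeated. Rothvoß (2013) presents this for the Lasserre hierarchy. Hof and Walter (2025) use the same splitting at fractional coordinates to describe the first RLT level. Identity (8) below is this known splitting, and the use of linear functionals to describe lifted points is also standard. The perturbation in Lemma 1 is a form of the homogenization step in textbook derivations of the affine Farkas lemma. The contribution here is to show that these two elementary steps alone prove the whole theorem.

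### 1.3. Organization

Section 2 defines the two hierarchies. Section 3 contains the proof. Section 4 compares it with the earlier proofs and records an extension.

## 2. Reformulation-Linearization Techniques

### 2.1. The feasible region

Let $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, where $n\ge1$, and let $N=\{1,\dots,n\}$. Let $H$ be a finite set of affine functions of $z$, and let $G\subseteq H$ consist of functions of $x$ alone. Define

$$
\begin{aligned}
S&=\{x:\ s(x)\ge0\quad \forall\, s\in G\},\\
K&=\{z:\ h(z)\ge0\quad \forall\, h\in H\},\\
X&=\{(x,y)\in K:\ x\text{ binary}\}.
\end{aligned}\tag{1}
$$

Thus $X$ is the feasible region and $K$ is its linear programming relaxation. In Driscoll's notation, $G$ consists of the functions $g_ix-g_{0i}$. The other members of $H$ are the rows of $\tilde Ax+\tilde Dy-\tilde b$ and the variables $y_k$.

Let $B=\{x_t,\ 1-x_t:\ t\in N\}$ be the set of *bound factors*. Driscoll's hypothesis (80), which is assumed throughout, reads

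$$
\min\{f(x):\ x\in S\}=0\qquad\forall\, f\in B.\tag{2}
$$

In particular, $S\subseteq[0,1]^n$.

### 2.2. Constructing the two hierarchies

An *$S$-factor of order $d$* is a product of $d$ members of $G$, with repetitions allowed. A *bound-factor product of order $d$* is a polynomial

$$
F=\prod_{j\in J_1}x_j\prod_{j\in J_2}(1-x_j),\qquad J_1,J_2\subseteq N,\quad J_1\cap J_2=\emptyset,\quad |J_1\cup J_2|=d.
$$

Empty products equal 1. Level $d\in\{0,\dots,n\}$ is built in two steps.

(a) **Reformulation.** For **RLT1**, form the product of every $h\in H$ with every $S$-factor of order $d$. For **RLT0**, form the product of every $h\in H\cup B$ with every bound-factor product of order $d$. Reduce these products by the rule $x_j^2=x_j$, and require them to be nonnegative.

(b) **Linearization.** Treat the monomials $\prod_{j\in J}x_j$ and $y_k\prod_{j\in J}x_j$, for $J\subseteq N$, as independent variables $w_J$ and $v_{Jk}$, with $w_\emptyset=1$.

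Let $V$ be the vector space having these monomials as a basis. All products below are reduced by $x_j^2=x_j$, so $V$ is closed under multiplication by polynomials in $x$. Assigning values to the linearized variables is the same as choosing a linear functional $L$ on $V$ with $L(1)=1$. As sets of such functionals, the level $d$ relaxations of **RLT1** and **RLT0** are, respectively,

$$
\bar X_d=\{L:\ L(s_1\cdots s_d\,h)\ge0\quad\forall\, s_1,\dots,s_d\in G,\ h\in H\},\tag{3}
$$

$$
X_d=\{L:\ L(Fh)\ge0\quad\forall\text{ bound-factor products }F\text{ of order }d,\ h\in H\cup B\}.\tag{4}
$$

We apply $L$ to vectors componentwise, so that $L(z)$ lists the values of the original variables. The projections are

$$
\bar X_{P_d}=\{L(z):L\in\bar X_d\},\qquad X_{P_d}=\{L(z):L\in X_d\}.
$$

Since $L(h)=h(L(z))$ for affine $h$, we have $\bar X_{P_0}=K$.

## 3. The Hierarchy of Relaxations

### 3.1. Proof of the main results

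The following lemma allows a factor that ranges over $G$ to be replaced by a bound factor, or to be deleted.

**Lemma 1 (Replacement of a Factor).** Let $L$ be a linear functional on $V$, and let $q\in V$. Under (2), if $L(qs)\ge0$ for all $s\in G$, then $L(qf)\ge0$ for all $f\in B\cup\{1\}$.

**Proof.** Let $f\in B$. By (2), there is a point $a\in S$ with $f(a)=0$. Choose $\tau>|L(q)|$ and put

$$
a'=\frac{\tau a+L(qx)}{\tau+L(q)},\qquad\text{so that}\qquad
\ell(a')=\frac{\tau\,\ell(a)+L(q\ell)}{\tau+L(q)}\tag{5}
$$

for every affine function $\ell$ of $x$. Taking $\ell\in G$ shows that $a'\in S$, and hence $f(a')\ge0$. Taking $\ell=f$ now gives $L(qf)\ge0$. The case $f=1$ follows from $1=x_1+(1-x_1)$. ∎

**Theorem 1 (Nested Levels).** Under (2), $\bar X_d\subseteq\bar X_{d-1}$ for $d=1,\dots,n$.

**Proof.** Given $L\in\bar X_d$, $s_1,\dots,s_{d-1}\in G$ and $h\in H$, apply Lemma 1 with $q=s_1\cdots s_{d-1}h$ and $f=1$. ∎

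**Theorem 2 (Dominance).** Under (2), $\bar X_d\subseteq X_d$, and hence $\bar X_{P_d}\subseteq X_{P_d}$, for $d=0,\dots,n$.

**Proof.** Let $L\in\bar X_d$, and let $F=f_1\cdots f_d$ with each $f_i\in B$. For $r=0,\dots,d$, we have

$$
L(f_1\cdots f_r\,s_{r+1}\cdots s_d\,h)\ge0\qquad\forall\, s_{r+1},\dots,s_d\in G,\ h\in H.\tag{6}
$$

Indeed, the case $r=0$ is (3), and Lemma 1 replaces $s_{r+1}$ by $f_{r+1}$ when $q$ is taken to be the product of the other factors. Thus $L(Fh)\ge0$ for all $h\in H$. Since $G\subseteq H$, Lemma 1 with $q=F$ extends this to $h\in B$. ∎

**Theorem 3 (Convex Hull Representation).** Under (2),

$$
K=\bar X_{P_0}\supseteq\bar X_{P_1}\supseteq\cdots\supseteq\bar X_{P_n}=\operatorname{conv}(X).
$$

**Proof.** The inclusions follow from Theorem 1. Evaluation at a point of $X$ respects $x_j^2=x_j$ and is a functional in $\bar X_n$. Hence the convex set $\bar X_{P_n}$ contains $\operatorname{conv}(X)$.

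Conversely, let $L\in\bar X_n$. For each bound-factor product $F$, of any order, with $L(F)>0$, put

$$
z_F=\frac{L(Fz)}{L(F)},\qquad\text{so that}\qquad \ell(z_F)=\frac{L(F\ell)}{L(F)}\tag{7}
$$

for every affine function $\ell$ of $z$. By Theorems 1 and 2, $L$ belongs to every $X_d$, so (7) gives $z_F\in K$. We show that every $z_F$ lies in $\operatorname{conv}(X)$. The case $F=1$ then gives $L(z)\in\operatorname{conv}(X)$, as required.

Suppose not, and let $F$ be a counterexample of largest order. Since $z_F\in K\setminus X$ and $S\subseteq[0,1]^n$, some variable $x_t$ takes a value $\theta\in(0,1)$ at $z_F$. Put $F'=Fx_t$ and $F''=F(1-x_t)$. By (7),

$$
L(F')=\theta L(F)>0\qquad\text{and}\qquad L(F'')=(1-\theta)L(F)>0.
$$

The index $t$ does not occur in $F$, because otherwise $F'$ or $F''$ would reduce to zero. So $F'$ and $F''$ are bound-factor products of larger order, and $z_{F'},z_{F''}\in\operatorname{conv}(X)$. But $F=F'+F''$ gives

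$$
z_F=\theta\,z_{F'}+(1-\theta)\,z_{F''}\in\operatorname{conv}(X),\tag{8}
$$

a contradiction. ∎

### 3.2. Insights into the proof

Nothing in this subsection is needed for Theorems 1–3.

**Remark 1.** The convex hull theorem of Sherali and Adams follows by the same argument. The identity $F=Fx_t+F(1-x_t)$, for $t$ not occurring in $F$, shows that $X_d\subseteq X_{d-1}$. Every $L\in X_n$ therefore belongs to every $X_d$, and the proof of Theorem 3 yields $X_{P_n}=\operatorname{conv}(X)$. Consequently, any convex subset of $X_n$ that contains the evaluations at points of $X$ also projects onto $\operatorname{conv}(X)$. This gives the convex hull assertion for Driscoll's partial scheme **RLT2**. ■

**Example 1.** This example shows the difficulty that the proof avoids. Take $n=m=1$, $G=\{x,\,1-x\}$ and $H=G\cup\{-x,\,y\}$, so that $X=\{0\}\times[0,\infty)$. The functional given by

$$
L(1)=1,\qquad L(x)=0,\qquad L(y)=L(xy)=1
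$$

belongs to $\bar X_1$. Since $xy$ vanishes on $X$, this functional is not an average of evaluations at points of $X$. The usual pure 0-1 argument, which identifies a top-level solution with a probability distribution on $X$, therefore does not carry over.

Splitting over both vertices of the cube gives weight 1 to the point $z_{1-x}=(0,0)$ and weight 0 to the vertex $x=1$. Yet $L(z)=(0,1)$, so the term of weight zero cannot be discarded and must be added back as a recession direction. The proof of Theorem 3 never makes this split, because $L(z)$ has no fractional $x$-coordinate and so already lies in $X$. ■

## 4. Finale

### 4.1. Conclusions

The shortest earlier proofs of the full theorem that we know combine Driscoll's multiplier argument with one of the approaches in Section 1.2. The table lists the steps of those proofs and what replaces them.

| Task | Earlier proofs | Present proof |
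|---|---|---|
| Passing from $S$-factors to bound factors | Strong linear programming duality, followed by combinations of constraints | Identity (5) |
| Decomposing a level $n$ solution | Inversion over the vertices of the cube, sequential convexification, or a recursion through lifted solutions of lower levels | One extremal choice and identity (8), with $L$ fixed throughout |
| Terms of weight zero | Where they arise, shown to vanish by boundedness or absorbed as recession directions | They do not arise |

Section 3.1 invokes no outside theorem. It uses linearity, the definition of a convex set, and the rule $x_t(1-x_t)=0$. Empty and unbounded feasible regions need no separate treatment, and it is not necessary to know beforehand that $\operatorname{conv}(X)$ is closed.

### 4.2. Extensions

The proofs never use the finiteness of $G$ or $H$. Theorems 1–3 therefore hold unchanged for arbitrary families of affine constraints satisfying (2). For bound factors, a semi-infinite convex hull theorem was obtained by Sherali and Adams (2009).

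In this setting the dual multipliers used by Driscoll need not exist. Take $n=1$ and

$$
G=\{x+1/k,\ \ 1-x+1/k:\ k=1,2,\dots\}.
$$

Then $S=[0,1]$, so (2) holds. Every member of $G$ is positive at 0, so no nonnegative combination of them equals $x$. Lemma 1 still applies, which shows that it does not rely on such multipliers implicitly.
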